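# Momentum Alone Can Find Global Minima: The Heavy Ball as Simulated Annealing in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that Polyak's heavy ball, with exact gradients and no injected noise, can find the global minimum of a landscape with arbitrarily deep spurious local minima. The losses are ill-conditioned quadratics plus a smooth nonconvex term of fixed rank. Under a condition on the limiting spectrum, the heavy ball with small friction and Gaussian initialization converges to the global minimizer with probability tending to one as the dimension grows. Gradient flow from the same initialization is captured by every nondegenerate local minimum with probability bounded away from zero. The proof shows that the deterministic flow carries Gibbs measures along a geometric cooling schedule, in total variation and uniformly over all time. For Polyak's discrete iteration started at rest, we give an explicit overparameterization that achieves failure probability $\varepsilon$ with $\mathrm{poly}(1/\varepsilon)$ parameters and steps.

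## 1 Introduction

The heavy-ball method [1] is the basic form of momentum in machine learning. A long-standing argument for it is that inertia carries the iterate out of local minima that would stop gradient descent, and it has been proposed for global exploration on these grounds [2]. The available theory does not establish this advantage. Momentum avoids strict saddles [3, 4], but so does gradient descent. It converges globally on wide networks, but in a regime where the trajectory meets no spurious minima [5]. In one dimension, the capture probabilities at small friction are ratios of phase-space areas, so spurious wells keep a positive share [6]. Phase-volume calculations in higher dimension [7] rely on ergodicity of the frictionless system, which can fail.

Guarantees that hold despite spurious minima usually come from noise. Simulated annealing and Langevin algorithms reach global minima by adding a fresh perturbation at each step [8, 9], and truncated heavy-tailed noise eliminates narrow minima [10]. The closest deterministic result is that of Kong and Tao [11]. They show that large-step gradient descent on a loss with microscopic oscillations can imitate Langevin dynamics at a fixed temperature, in which case the iterates do not converge.

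This leaves open whether momentum itself can make a deterministic descent method globally convergent in the presence of spurious minima. We show that it can. The quadratic directions of a high-dimensional loss act as a heat bath for the nonconvex directions, and friction cools that bath. Theorem 1 proves this for a class of spectra and for every sufficiently small friction. Proposition 2 shows that gradient flow fails on the same losses, and Theorem 3 gives a polynomial bound for the discrete algorithm. To our knowledge, these are the first such guarantees for a noise-free momentum method.

Oscillator heat baths are classical [12, 13, 14]. Known results approximate a finite bath by a stochastic equation on bounded time intervals [15], or prove ergodicity for an infinite bath at fixed temperature [16]. Our ergodicity lemma follows the past-and-future strategy of Jakšić and Pillet [16], using an argument of Levinson and McKean [17]. Those results do not identify the limit of a finite damped system, whose run may last far longer than any bath approximation. We control the whole run through an identity of Jarzynski's type [18] in which all the quadratic directions cancel.

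## 2 Reducing heavy-ball dynamics via Duhamel's formula

Fix $m$ and $g:\mathbb R^m\to\mathbb R$. Along a sequence of dimensions $d\to\infty$, let $A=A_d$ be positive definite and let $U=U_d\in\mathbb R^{d\times m}$ have rank $m$. The loss and the heavy-ball flow $\Phi_t$ are
$$
f(x)=\tfrac12x^\top Ax+g(U^\top x),\qquad \dot x=p,\qquad \dot p=-\gamma p-\nabla f(x). \tag{1}
$$
The only randomness is the initialization. For an arbitrary fixed $\beta>0$, we draw independently
$$
x(0)\sim N(0,(\beta A)^{-1}),\qquad p(0)\sim N(0,\beta^{-1}I). \tag{2}
$$

The quadratic part acts on $z=U^\top x$ through the $m\times m$ kernels
$$
\Gamma_d(t)=U^\top A^{-1}\cos(t\sqrt A)\,U,\qquad \chi_d(t)=-\Gamma_d'(t).
$$
After a linear change of variables, $f$ is the sum of
$$
V_d(z)=\tfrac12z^\top\Gamma_d(0)^{-1}z+g(z)
$$
and a positive definite quadratic form in the other $d-m$ variables. Thus $f$ has exactly the local minima and barrier heights of $V_d$. Increasing the dimension removes none of them.

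We make three assumptions.

**(A1) Spectrum.** The matrices $\Gamma_d(0)$ converge, and $\chi_d\to\chi$ in $L^1_{\rm loc}$. The resulting limit $\Gamma=\lim\Gamma_d$ has the form $\Gamma(t)=\int e^{i\omega t}S(\omega)\,d\omega$, where $S\succ0$ almost everywhere and, for some $k$,
$$
\int\|S(\omega)^{-1}\|\,(1+\omega^2)^{-k}\,d\omega<\infty .
$$

**(A2) Landscape.** The function $g$ is $C^3$ with bounded derivatives of orders one, two and three. The function $V(z)=\frac12z^\top\Gamma(0)^{-1}z+g(z)$ has a unique global minimizer $z^*$, and $\nabla^2V(z^*)\succ0$.

**(A3) Friction.** The friction $\gamma=\gamma_d>0$ satisfies $\gamma^2(1+\operatorname{tr}A^{-1})\to0$.

Assumption (A1) says that the nonconvex directions couple to curvatures of every size. Assumption (A2) does not restrict the number, width or depth of the spurious minima. Its uniqueness and nondegeneracy hold after adding almost any linear function to $g$. Assumption (A3) puts no lower bound on $\gamma$.

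Throughout, $d$ is large and $c,C$ denote positive constants independent of $d$. The functions $V_d$ converge to $V$ in $C^2_{\rm loc}$ and grow quadratically, uniformly in $d$. Hence $V_d$ has a unique global minimizer $z_d^*\to z^*$, and
$$
c|y|^2\le V_d(z_d^*+y)-\min V_d\le C|y|^2. \tag{3}
$$
Let $x^*$ be the global minimizer of $f$, and put
$$
q=x-x^*,\qquad y=U^\top q,\qquad G_d(y)=g(z_d^*+y)-g(z_d^*)-\nabla g(z_d^*)\cdot y .
$$
Then $f-\min f=\frac12q^\top Aq+G_d(y)$. The gradients $\nabla G_d$ are bounded and Lipschitz. They converge uniformly to $\nabla G$, where $G$ is defined in the same way at $z^*$.

Let $A_\gamma=A-\frac{\gamma^2}4I$, which is positive definite by (A3). Define $\Gamma_d^\gamma$ and $\chi_d^\gamma$ with $A_\gamma$ in place of $A$. The function $\tilde q=e^{\gamma t/2}q$ satisfies $\tilde q''=-A_\gamma\tilde q-e^{\gamma t/2}U\nabla G_d(y)$. Duhamel's formula gives
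$$
e^{\gamma t/2}y(t)=Z_d(t)-\int_0^t\chi_d^\gamma(t-s)\,e^{\gamma s/2}\nabla G_d(y(s))\,ds, \tag{4}
$$
where
$$
Z_d(t)=U^\top\Big[\cos(t\sqrt{A_\gamma})\,q(0)+A_\gamma^{-1/2}\sin(t\sqrt{A_\gamma})\big(p(0)+\tfrac\gamma2q(0)\big)\Big].
$$

## 3 Formulating the heavy ball as an annealer

### 3.1 Tilting the Gibbs measure

We add a small cross term to the mechanical energy:
$$
H=f-\min f+\tfrac12|p|^2+\tfrac\gamma2\,q\cdot p=\tfrac12\big|p+\tfrac\gamma2q\big|^2+\tfrac12q^\top A_\gamma q+G_d(y).
$$
Differentiating along (1) gives
$$
\dot H=-\gamma\big(H-w_d(y)\big),\qquad w_d(y)=G_d(y)-\tfrac12\,y\cdot\nabla G_d(y). \tag{5}
$$
The defect $w_d$ depends on only $m$ variables. Its Taylor expansion at zero vanishes through second order, so $|w_d(y)|\le C\min(|y|,|y|^3)$.

Let $\mu_b\propto e^{-bH}$ be the Gibbs probability measure at inverse temperature $b$. Its $y$-marginal has potential $\frac12y^\top\Gamma_d^\gamma(0)^{-1}y+G_d(y)$. Since $(1-o(1))A\preceq A_\gamma\preceq A$, this potential obeys bounds of the form (3). Therefore
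$$
\mathbb E_{\mu_b}|w_d|\le Cb^{-3/2}\qquad\text{for all }b>0. \tag{6}
$$

### 3.2 Comparing the flow with a cooling schedule

Set $b_t=be^{\gamma t}$. We measure the failure of the flow to follow this schedule by
$$
\Delta(b,t)=\big\|(\Phi_t)_\#\mu_b-\mu_{b_t}\big\|_1 .
$$
Let $r_t$ be the density of the pullback of $\mu_{b_t}$ by $\Phi_t$, so that $\Delta(b,t)=\|r_t-r_0\|_1$. The Jacobian of $\Phi_t$ is the constant $e^{-\gamma dt}$. By (5), $\frac{d}{dt}(b_tH)=\gamma b_tw_d$. Hence
$$
\frac{r_t}{r_0}=\frac{e^{-R_t}}{\mathbb E_{\mu_b}e^{-R_t}},\qquad R_t=\int_0^t\gamma b_s\,w_d(y(s))\,ds. \tag{7}
$$

On bounded time intervals, $w_d(y(s))$ grows at most linearly in the initial condition. We may therefore differentiate under the expectation to get
$$
\partial_tr_t=-\gamma b_t\big(w_d(y(t))-\mathbb E_{\mu_{b_t}}w_d\big)r_t .
$$
By (6),
$$
\|\partial_tr_t\|_1\le C\gamma b_t^{-1/2}. \tag{8}
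$$
The integral of this bound over all time is $O(b^{-1/2})$, whatever the dimension and the friction. So the low-temperature part of the run contributes little error, however long it lasts.

At moderate temperatures we need cancellation in time. For a fixed window $\tau>0$, let $\bar r_t=\tau^{-1}\int_t^{t+\tau}r_s\,ds$. Then
$$
\|\bar r_t-r_t\|_1\le C\gamma\tau b^{-1/2},\qquad \|\partial_t\bar r_t\|_1=\Delta(b_t,\tau)/\tau .
$$
Starting from inverse temperature $\beta$ and changing variables from time to inverse temperature gives
$$
\sup_{t\ge0}\Delta(\beta,t)\le C\gamma\tau\beta^{-1/2}+\int_\beta^\infty\frac{\Delta(b,\tau)}{\gamma\tau b}\,db,
\qquad \frac{\Delta(b,\tau)}{\gamma\tau b}\le Cb^{-3/2}. \tag{9}
$$
This reduces a statement about infinite time to windows of fixed length, each started in equilibrium.

## 4 Theoretical analysis

The remaining proofs are in the Appendix.

**Global convergence.** On a fixed window, (4) converges as $d\to\infty$ to an equation driven by a stationary Gaussian process. We prove that time averages of its solution converge to their means. This makes the integral in (9) vanish when $d\to\infty$ and then $\tau\to\infty$.

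**Theorem 1.** *Assume (A1)–(A3) and fix $\beta>0$. As $d\to\infty$:*

1. *$\sup_{t\ge0}\|(\Phi_t)_\#\mu_\beta-\mu_{\beta e^{\gamma t}}\|_1\to0$.*
2. *From the initialization (2), $\ \mathbb P\big(\lim_{t\to\infty}x(t)=x^*\big)\to1$.*
3. *From (2), for any times $t_d\ge0$, the variables $e^{\gamma t_d}\big(V_d(z(t_d))-\min V_d\big)$ are bounded in probability.*

**Comparison with gradient flow.** The dimension and the random initialization do not suffice without momentum.

**Proposition 2.** *Assume (A1) and (A2), and let $z^\circ$ be any local minimizer of $V$ with $\nabla^2V(z^\circ)\succ0$. Start $\dot x=-\nabla f(x)$ from $x(0)$ as in (2). With probability bounded away from zero as $d\to\infty$, it converges to the local minimizer of $f$ corresponding to $z^\circ$. If $z^\circ=0$, this probability tends to one as $\beta\to\infty$, uniformly in large $d$.*

In particular, suppose the origin is a nondegenerate spurious minimum, and take $\beta$ and then $d$ large. Gradient flow fails with probability at least $0.99$, while the heavy ball succeeds with probability at least $0.99$.

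**Case study: linear overparameterization.** Let $V(z)=g(z)+\frac\lambda2|z|^2$ be a loss with weight decay satisfying (A2). Write the parameter as a sum of $N$ copies, each with its own decay:
$$
f(x_1,\dots,x_N)=g\Big(N^{-1/2}\sum_jx_j\Big)+\tfrac12\sum_j\omega_j^2|x_j|^2 .
$$
Draw the $\omega_j$ independently from the density $\frac{4\sqrt\lambda}{\pi}\,\omega^2(\lambda+\omega^2)^{-2}$ on $(0,\infty)$. By the law of large numbers, (A1) holds almost surely, with
$$
S(\omega)=\tfrac{2\sqrt\lambda}{\pi}(\lambda+\omega^2)^{-2}I,\qquad\Gamma(0)=I/\lambda .
$$
Theorem 1 applies for every $\gamma=o(N^{-1/2})$. The parameterization uses no information about $g$.

**Case study: random least squares.** With the same $V$, consider $\frac s2|Xx|^2+V(E^\top x)$. Here $X$ is $d\times d$ with independent $N(0,1/d)$ entries, and $E^\top$ selects the first $m$ coordinates. Rescaling space and time by $\sqrt s$ gives (1) with
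$$
U=\sqrt s\,E,\qquad A=A_0+\lambda UU^\top,\qquad A_0=s^2X^\top X .
$$
By the quarter-circle law and rotation invariance, the kernel $\chi^0_d$ of $(A_0,U)$ converges almost surely, for fixed $s$, to
$$
I\int_0^2\frac{\sin(s\omega t)}{\omega}\,\frac{\sqrt{4-\omega^2}}{\pi}\,d\omega .
$$
For $t>0$ this tends boundedly to $I$ as $s\to\infty$. Also $(U^\top A_0^{-1}U)^{-1}\to0$ for fixed $s$, because $\omega^{-2}$ is not integrable against the quarter-circle law.

Let $s=s_d\to\infty$ slowly enough. The identities $\chi_d=\chi_d^0-\lambda\chi_d^0*\chi_d$ and $\Gamma_d(0)^{-1}=\lambda I+(U^\top A_0^{-1}U)^{-1}$ then give (A1), with $\Gamma(t)=\lambda^{-1}e^{-\lambda|t|}I$.

**The role of the spectrum.** Some assumption like (A1) is necessary. If $A=\lambda I$ and $U^\top U=I$, then $z$ follows the $m$-dimensional heavy ball on $V$. Its mechanical energy decreases, so each strict spurious minimum captures a probability bounded below independently of $d$ and $\gamma$.

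## 5 The heavy ball in discrete time

**Small steps.** Part 2 of Theorem 1 also holds for Polyak's iteration
$$
x_{k+1}=x_k-h^2\nabla f(x_k)+(1-\gamma h)(x_k-x_{k-1}),\qquad x_{-1}=x_0-hp(0),
$$
when $h=h_d$ is small enough. For fixed $d$, the iteration converges to (1) on bounded time intervals as $h\to0$. The linearization of (1) at $(x^*,0)$ is exponentially stable, so a quadratic Lyapunov function gives an attracting neighborhood common to all small $h$. Fatou's lemma transfers the success probability.

**A polynomial bound from rest.** A particular overparameterization gives a quantitative result with unit step size. For $V=g+\frac\lambda2|\cdot|^2$ with $\lambda>0$, define
$$
F(x^0,\dots,x^N)=hV(x^0)+\tfrac12\sum_{j=1}^N|x^j-\rho x^{j-1}|^2 .
$$
The local minima of $F$ correspond exactly to those of $V$. Run
$$
x_{k+1}=x_k-\nabla F(x_k)+\rho^2(x_k-x_{k-1}),\qquad x_{-1}=x_0 . \tag{10}
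$$
This is Polyak's tuning for the spectral interval $[(1-\rho)^2,(1+\rho)^2]$.

Put $e_k^j=x_k^j-\rho x_{k-1}^{j-1}$. Substitution into (10) shows that
$$
x^0_{k+1}=x^0_k-h\nabla V(x_k^0)+\rho e_k^1,\qquad e^j_{k+1}=\rho e_k^{j+1}\quad(1\le j<N). \tag{11}
$$
The initial residuals thus arrive at $x^0$ one per step, with geometrically decreasing size. This is a discrete version of Lamb's string [12]. If the residuals are independent Gaussians, the first $N$ steps are exactly an annealed Langevin algorithm.

**Theorem 3.** *Let $V=g+\frac\lambda2|\cdot|^2$ satisfy (A2). There are constants $C_1,C_2$, depending on $V$, such that the following holds for all small $\varepsilon$. Set*
$$
b=C_1\log(1/\varepsilon),\quad\gamma=\varepsilon^{C_2},\quad h=\gamma^4,\quad\rho^2=e^{-\gamma h},\quad N=\lceil\gamma^{-6}\rceil .
$$
*Draw $x_0^0\sim N(0,(b\lambda)^{-1}I)$ and the residuals $e_0^j\sim N\big(0,\frac{2(\rho^{-2}-1)}{b\gamma}I\big)$ independently. With probability at least $1-\varepsilon$, iteration (10) converges to the global minimizer of $F$, and $|x_k^0-z^*|\le\varepsilon$ for all $k\ge N$.*

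**Limitations.** As for simulated annealing, the exponent $C_2$ depends on the landscape, so Theorem 3 does not make global optimization tractable in the worst case. Theorem 1 gives no rate in $d$. It also requires a fixed rank $m$ and a random initial velocity, and it does not cover limiting spectra confined to a bounded band.

## 6 Conclusion

Momentum can replace injected noise in global optimization. When the nonconvex directions of a loss couple to a broad spectrum of quadratic directions, the heavy ball performs simulated annealing, and its friction is the cooling rate. Overparameterization helps here while leaving every spurious minimum in place. The main remaining questions are whether the rank of the nonconvex term can grow in proportion to the dimension, and whether a bounded continuous spectrum suffices.

## Appendix

### A The limit on a fixed window

Fix $b>0$. Under a measure $P$, let $Z$ be a measurable, centered, stationary Gaussian process with covariance $\Gamma/b$. Define $y$ and a probability measure $Q$ by
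$$
y(t)=Z(t)-\int_0^t\chi(t-s)\nabla G(y(s))\,ds\quad(t\in\mathbb R),\qquad dQ\propto e^{-bG(Z(0))}\,dP. \tag{12}
$$
Write $w(y)=G(y)-\frac12y\cdot\nabla G(y)$ and $\bar w_\tau=\tau^{-1}\int_0^\tau w(y(s))\,ds$.

**Lemma 4.** *The process $y$ is well defined and stationary under $Q$. For each $\tau>0$,*
$$
\lim_{d\to\infty}\frac{\Delta(b,\tau)}{\gamma\tau b}=\mathbb E_Q\big|\bar w_\tau-\mathbb E_Q\bar w_\tau\big| .
$$

*Proof.* The derivative of $\lambda\mapsto\sin(t\sqrt\lambda)/\sqrt\lambda$ is at most $|t|/\lambda$ in absolute value. Thus
$$
\|\chi_d^\gamma(t)-\chi_d(t)\|\le\tfrac14\gamma^2|t|\,\|\Gamma_d^\gamma(0)\| .
$$
Also $\Gamma_d^\gamma(0)\to\Gamma(0)$. Hence $\chi_d^\gamma\to\chi$ in $L^1_{\rm loc}$, and $\Gamma_d^\gamma\to\Gamma$ locally uniformly.

Let $P_d$ be the Gaussian measure obtained from $\mu_b$ by deleting $G_d$ from $H$. Under $P_d$, the process $Z_d$ is centered and stationary with covariance $\Gamma_d^\gamma/b$. Its finite-dimensional laws converge, and the processes are equicontinuous in mean square. Therefore $(Z_d(0),Z_d)\to(Z(0),Z)$ in law in $\mathbb R^m\times L^2([-\tau,\tau])$. Moreover, $d\mu_b/dP_d\propto e^{-bG_d(Z_d(0))}$, and these densities have uniformly bounded moments of every order.

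Give $L^2([-\tau,\tau])$ the norm $\|e^{-a|t|}y\|_2$. For large fixed $a$, Young's inequality shows that (4) and (12) are fixed-point equations for contractions with factor $\frac12$, uniformly in large $d$. Their solutions are unique and depend continuously on the driving path, the kernel in $L^1$, the nonlinearity in supremum norm, and $\gamma$. So the solution of (4) under $\mu_b$ converges in law to $y$ under $Q$.

The same argument applies with $\gamma=0$ and gives the same limit. In that case the flow preserves $\mu_b$, so the law of $y$ on $L^2_{\rm loc}$ is shift invariant. Since $y(t)$ is continuous in probability, it is the limit of its local averages. Hence the joint law of $(y(t),y(t+\cdot))$ is also independent of $t$.

In (7), write $R_\tau=\gamma\tau bW_d$, where $W_d=\tau^{-1}\int_0^\tau e^{\gamma s}w_d(y(s))\,ds$. The convergence above gives $W_d\to\bar w_\tau$ in law. Boundedness of $\nabla G_d$ gives $|y(s)|\le C_\tau(1+|Z_d(s)|)$, so $\sup_d\mathbb E_{\mu_b}e^{|W_d|}<\infty$. Expanding (7) now yields
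$$
\frac{\Delta(b,\tau)}{\gamma\tau b}=\mathbb E_{\mu_b}\big|W_d-\mathbb E_{\mu_b}W_d\big|+O(\gamma),
$$
and the claim follows by uniform integrability. ∎

### B Convergence of time averages

**Lemma 5.** *$\mathbb E_Q|\bar w_\tau-\mathbb E_Q\bar w_\tau|\to0$ as $\tau\to\infty$.*

*Proof.* Rescaling $y$ by $\sqrt b$, we may assume $b=1$. By Birkhoff's theorem, the forward and backward time averages of $w(y)$ converge, almost surely and in $L^1(Q)$, to the same shift-invariant variable. Let $\Lambda$ be its arctangent. It suffices to prove that $\Lambda$ is constant.

*Step 1: past and future.* Let $\mathcal H\subset L^2(P)$ be the real Gaussian Hilbert space spanned by $Z$, with inner product $\langle\cdot,\cdot\rangle$. Let $\mathcal H^\pm$ be the closed spans of the coordinates of $Z(t)$ for $\pm t\ge0$, and set $\mathcal N=\mathcal H^+\cap\mathcal H^-$.

By (12), the future of $y$ is a function of the future of $Z$, and likewise for the past. Since $P$ and $Q$ are equivalent, $\Lambda$ is measurable with respect to both $\sigma(\mathcal H^+)$ and $\sigma(\mathcal H^-)$, up to null sets.

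Conditional expectation onto the $\sigma$-field of a closed subspace acts on the $n$th Wiener chaos as the $n$th tensor power of the orthogonal projection [19, Ch. 4]. By von Neumann's theorem, alternating projections onto $\mathcal H^+$ and $\mathcal H^-$ converge strongly to the projection onto $\mathcal N$. Applying this in each chaos shows that $\Lambda$ is $\sigma(\mathcal N)$-measurable.

*Step 2: $\mathcal N$ consists of polynomials.* Represent $e\cdot Z(t)$ by the function $\omega\mapsto e^{i\omega t}e$, for $e\in\mathbb R^m$. This embeds $\mathcal H$ isometrically in the space with squared norm $\int u^*Su\,d\omega$. By Cauchy–Schwarz and (A1),
$$
\int|u(\omega)|(1+\omega^2)^{-k/2}\,d\omega\le C\Big(\int u^*Su\,d\omega\Big)^{1/2}. \tag{13}
$$
So convergence in $\mathcal H$ implies convergence as tempered distributions. Elements of $\mathcal H^+$ and $\mathcal H^-$ thus have Fourier transforms supported on opposite half-lines. An element of $\mathcal N$ has Fourier transform supported at zero, and is therefore a vector polynomial. Its degree is bounded by (13), so $\mathcal N$ is finite dimensional. The coordinates of $Z(0)$ lie in $\mathcal N$ and have degree zero.

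*Step 3: invariance in weak form.* Let $\mathcal D$ consist of the variables $\xi=\int\varphi(s)\cdot Z(s)\,ds$ with $\varphi\in C_c^\infty(\mathbb R;\mathbb R^m)$. This subspace is dense in $\mathcal H$. The operator $D\xi=-\int\varphi'\cdot Z$ is multiplication by $i\omega$, so it is skew-symmetric on $\mathcal D$.

A *test variable* is $\eta=\psi(\xi_1,\dots,\xi_n)$, where $\xi_j\in\mathcal H$ and $\psi$ is $C^1$ with polynomially bounded gradient. Call it *smooth* if all $\xi_j\in\mathcal D$ and $\psi$ has polynomially bounded derivatives of every order. For $\xi\in\mathcal H$, define
$$
\partial_\xi\eta=\sum_j\partial_j\psi\,\langle\xi,\xi_j\rangle,\qquad
\delta_\xi\eta=\big(\xi+\langle\xi,Z(0)\rangle\cdot\nabla G(Z(0))\big)\eta-\partial_\xi\eta .
$$

Equation (12) expresses $Z$ as a function of $y$. Replacing $y$ by $y(t+\cdot)$ replaces $Z(s)$ by
$$
Z^t(s)=Z(t+s)-\int_0^t\chi(t+s-r)\nabla G(y(r))\,dr .
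$$
For $\xi\in\mathcal D$, the shifted variable $\xi^t=\int\varphi\cdot Z^t$ is absolutely continuous in $t$, and
$$
\frac{d\xi^t}{dt}=(D\xi)^t-\Big(\int\chi\varphi\Big)\cdot\nabla G(y(t)).
$$
Since $\chi=-\Gamma'$, we have $-\int\chi\varphi=\langle D\xi,Z(0)\rangle$. The derivative of a smooth test variable along the shift is therefore
$$
\mathcal L\eta=\sum_j\partial_j\psi\;\delta_{D\xi_j}1 .
$$
Integrating over a unit time interval, and using stationarity and the invariance of $\Lambda$, gives
$$
\mathbb E_Q[\Lambda\,\mathcal L\eta]=0. \tag{14}
$$

*Step 4: a commutator.* Define the closed subspace
$$
\mathcal M=\{\xi\in\mathcal H:\ \mathbb E_Q[\Lambda\,\delta_\xi\eta]=0\text{ for every test variable }\eta\}.
$$
By density and mollification, membership can be checked on smooth test variables. The variable $\Lambda e^{-G(Z(0))}$ is $\sigma(\mathcal N)$-measurable, so Gaussian integration by parts gives $\mathcal N^\perp\subset\mathcal M$. Thus $\mathcal M^\perp\subset\mathcal N$.

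Take $\xi\in\mathcal D\cap\mathcal M$ with $\langle\xi,Z(0)\rangle=0$, and a smooth $\eta$. Then $\delta_\xi\eta=\xi\eta-\partial_\xi\eta$ is smooth, and $\mathcal L\eta$ is a test variable. The operator $\partial_\xi$ annihilates $\nabla G(Z(0))$, and $D$ is skew-symmetric, so
$$
\partial_\xi\mathcal L\eta=\mathcal L\partial_\xi\eta-\partial_{D\xi}\eta .
$$
Consequently
$$
\mathcal L\delta_\xi\eta-\delta_\xi\mathcal L\eta=(\mathcal L\xi)\eta-\partial_{D\xi}\eta=\delta_{D\xi}\eta .
$$
Multiply by $\Lambda$ and take $Q$-expectations. The first term on the left vanishes by (14), and the second because $\xi\in\mathcal M$. Hence $D\xi\in\mathcal M$.

Suppose $\mathcal M^\perp\ne\{0\}$, and choose a nonzero $u\in\mathcal M^\perp$ of maximal degree. Let $\mathcal K$ be the span of $\mathcal M^\perp$ and the coordinates of $Z(0)$. We have shown that the functional $\xi\mapsto\langle u,D\xi\rangle$ vanishes on $\mathcal D\cap\mathcal K^\perp$. As $\mathcal K$ is finite dimensional, there is $v\in\mathcal K$ with
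$$
\langle u,D\xi\rangle=\langle v,\xi\rangle\qquad\text{for all }\xi\in\mathcal D .
$$
The tempered function $S(\omega)(v(\omega)+i\omega u(\omega))$ then has zero Fourier transform. Since $S\succ0$ almost everywhere, $v=-i\omega u$. Its degree exceeds that of every element of $\mathcal K$, a contradiction. So $\mathcal M=\mathcal H$.

Finally, write $\Lambda$ as a function of an orthonormal basis of $\mathcal N$. Under $Q$, that basis has a positive $C^1$ density $\varpi$. The definition of $\mathcal M$ gives $\int\Lambda\,\partial_j(\psi\varpi)=0$ for every $j$ and every $\psi\in C_c^1$. Thus $\Lambda$ has zero distributional gradient and is constant. ∎

### C Proofs for Section 4

**Proof of Theorem 1.** In (9), let $d\to\infty$ using Lemma 4, and then let $\tau\to\infty$ using Lemma 5. The integrable bound $Cb^{-3/2}$ justifies both limits. This proves part 1.

Let $P^\circ$ be the law (2). We have $d\mu_\beta/dP^\circ\propto e^{-\beta\Theta}$, where $\Theta=g(U^\top x)+\frac\gamma2q\cdot p$. Every fixed exponential moment of $\Theta$ under $P^\circ$ stays bounded, for two reasons:

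- The function $g$ is Lipschitz, and $U^\top x$ has bounded covariance.
- For fixed $a$, $\ \mathbb E^\circ e^{a\gamma q\cdot p}=\mathbb E^\circ e^{a^2\gamma^2|q|^2/(2\beta)}\to1$. This follows from (A3) and $|x^*|^2\le\|A^{-1}\|\,x^{*\top}Ax^*\le C\|A^{-1}\|$.

Cauchy–Schwarz therefore gives, for every event $B$,
$$
P^\circ(B)^2\le\mu_\beta(B)\;\mathbb E^\circ e^{-\beta\Theta}\;\mathbb E^\circ e^{\beta\Theta}\le C\mu_\beta(B). \tag{15}
$$

For fixed $d$, the equilibrium $(x^*,0)$ has an attracting neighborhood $\mathcal O$. It is also the unique minimizer of the coercive function $H$, so $\mu_b(\mathcal O)\to1$ as $b\to\infty$. Let $B$ be the set of initial conditions whose trajectories do not converge to it. For every $t$,
$$
\mu_\beta(B)\le\mu_{\beta e^{\gamma t}}(\mathcal O^c)+\Delta(\beta,t).
$$
Let $t\to\infty$ and then $d\to\infty$. Part 1 and (15) give part 2.

By (3), $\mathbb E_{\mu_b}[V_d(z)-\min V_d]\le C/b$. Markov's inequality, part 1 and (15) give part 3. ∎

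**Proof of Proposition 2.** Let $z_d^\circ\to z^\circ$ be the nearby local minimizers of $V_d$. Let $x^\circ$ be the corresponding minimizer of $f$, and put $M=\nabla^2f(x^\circ)\succ0$. The matrix $U^\top M^{-1}U=\nabla^2V_d(z_d^\circ)^{-1}$ is bounded in $d$. Along gradient flow, $y=U^\top(x-x^\circ)$ satisfies
$$
y(t)=U^\top e^{-tM}(x(0)-x^\circ)-\int_0^tU^\top e^{-(t-s)M}U\,\mathcal E(y(s))\,ds,\qquad|\mathcal E(y)|\le C|y|^2 .
$$
The kernel is positive semidefinite, so its norm has integral at most $\operatorname{tr}(U^\top M^{-1}U)\le C$. Suppose the first term stays below a sufficiently small constant $r$. A continuity argument gives $|y(t)|\le2r$ for all $t$. Then $\limsup|y|\le C(\limsup|y|)^2$ forces $y\to0$, and hence $x\to x^\circ$.

First draw $x(0)$ from $N(x^\circ,(\beta M)^{-1})$. Ordering the eigenvalues $\lambda_j$ of $M$ increasingly, the first term is $\sum_je^{-t\lambda_j}\zeta_j$. The $\zeta_j$ are independent centered Gaussian vectors with total variance at most $C/\beta$. By Abel summation, the norm of this sum is at most $\max_k|\sum_{j\le k}\zeta_j|$.

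Each coordinate of these partial sums is a Brownian motion sampled at times in $[0,C/\beta]$. It stays within $r/\sqrt m$ with probability bounded below. The Gaussian correlation inequality [20] states that the centered Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures. So all coordinates stay within this range simultaneously with probability bounded below.

The density of $N(0,(\beta A)^{-1})$ relative to $N(x^\circ,(\beta M)^{-1})$ depends only on $z$. It is therefore the ratio of the two Gaussian $z$-marginals, which is uniformly bounded below on $|z-z_d^\circ|\le r$. This proves the first claim.

If $z^\circ=0$, then $x^\circ=0$. Kolmogorov's inequality bounds the failure probability under $N(0,(\beta M)^{-1})$ by $C/(\beta r^2)$. The density ratio is uniformly bounded on bounded sets of values of $\sqrt\beta z$, and $\sqrt\beta z$ is tight under (2). The second claim follows. ∎

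### D Proof of Theorem 3

Here constants depend only on $V$. Fix $r,\kappa>0$ such that $\nabla^2V\succeq\kappa I$ on the ball of radius $r$ about $z^*$. Let $b_t=be^{\gamma t}$, let $K$ be the first integer with $b_{Kh}\ge h^{-3/2}$, and set $T=Kh$. For small $\varepsilon$,
$$
\gamma^{-1}\le T\le C\gamma^{-1}\log(1/\gamma),\qquad K\le N/2 .
$$

*Step 1: comparison with a diffusion.* By (11), the input $\rho e_k^1$ equals $\rho^{k+1}e_0^{k+1}$ for $k<N$. These inputs are independent Gaussians with covariance $I\int_{kh}^{(k+1)h}2b_t^{-1}dt$. Thus $(x_k^0)_{k\le N}$ is the Euler scheme for
$$
dX_t=-\nabla V(X_t)\,dt+\sqrt{2/b_t}\,dW_t,\qquad X_0=x_0^0 .
$$
The scheme and the diffusion have uniformly bounded second moments, because $\nabla V(z)-\lambda z$ is bounded. By Girsanov's theorem, the relative entropy of the interpolated scheme with respect to the diffusion on $[0,T]$ is at most
$$
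C\int_0^Tb_t\big(h^2+h/b_t\big)\,dt\le CT\sqrt h\le C\gamma\log(1/\gamma). \tag{16}
$$

*Step 2: cooling from equilibrium.* The process $Y_t=\sqrt{b_t}(X_t-z^*)$ satisfies $dY=-\nabla\Psi_{b_t}(Y)\,dt+\sqrt2\,dW$, where
$$
\Psi_s(Y)=s\big(V(z^*+Y/\sqrt s)-V(z^*)\big)-\tfrac\gamma4|Y|^2 .
$$
As in (3) and (5), we have $c|Y|^2\le\Psi_s\le C|Y|^2$ and $|\partial_s\Psi_s|\le Cs^{-3/2}|Y|^3$. Let $\pi_s\propto e^{-\Psi_s}$.

Choose a smooth function $\phi$ with values in $[0,1]$, equal to zero for $|Y|\le\frac r2\sqrt{b_T}$ and one for $|Y|\ge r\sqrt{b_T}$. Put
$$
u_t(Y)=\mathbb E[\phi(Y_T)\mid Y_t=Y],\qquad a(t)=\mathbb E_{\pi_{b_t}}u_t .
$$
The generator at time $t$ preserves $\pi_{b_t}$. The backward equation therefore gives
$$
a'(t)=-b_t'\operatorname{Cov}_{\pi_{b_t}}\big(u_t,\ \partial_s\Psi_s|_{s=b_t}\big).
$$

Let $\ell=1+\log(1/a)$. The measures $\pi_s$ have uniform Gaussian tails. Splitting at $|Y|^2=C\ell$ shows that $\mathbb E_{\pi_{b_t}}[u_t|Y|^3]\le Ca\ell^{3/2}$. Hence $|(\ell^{-1/2})'|\le Cb_t'b_t^{-3/2}$. Since $a(T)\le Ce^{-cb}$, integration gives $\ell(t)^{-1/2}\le Cb^{-1/2}$, and so
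$$
a(t)\le Ce^{-cb}\qquad(0\le t\le T). \tag{17}
$$

*Step 3: reaching equilibrium.* Convolving the Lipschitz function $g$ with a sufficiently wide Gaussian shows that $V$ is a bounded perturbation of a strongly convex function. By the Bakry–Émery and Holley–Stroock criteria, a potential that is $\alpha$-strongly convex up to a perturbation of oscillation $J$ has Poincaré constant at most $e^J/\alpha$ [21].

The diffusion at constant inverse temperature $b$ thus has spectral gap at least $e^{-Cb}$. Its initial $\chi^2$-divergence from equilibrium is at most $\mathbb Ee^{bg(X_0)}\,\mathbb Ee^{-bg(X_0)}\le e^{Cb}$. At time $t_1=e^{C'b}$, with $C'$ large, it is within $e^{-b}$ of equilibrium in total variation.

In the variable $Y$, the annealed and constant-temperature drifts differ by at most $C\gamma(1+t)|Y|$. Their potentials differ by at most $C\gamma(1+t)|Y|^2$. When $\gamma t_1\le1$, Girsanov's theorem bounds the relative entropy of the two paths up to $t_1$ by $C\gamma^2t_1^3b$. The two equilibria at time $t_1$ differ by at most $C\gamma t_1$ in total variation.

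Take $C_2/C_1$ large. Then $t_1\le T$, and the law of $Y_{t_1}$ is within $Ce^{-b}$ of $\pi_{b_{t_1}}$. Combining this with (16), (17) and Pinsker's inequality, for $C_1$ large we obtain
$$
\mathbb P\big(|x_K^0-z^*|>r\big)\le\varepsilon/2 .
$$

*Step 4: the rest of the trajectory.* Subtract the global minimizer $(\rho^jz^*)_j$ from the iterates, keeping the same notation. This leaves the $e_k^j$ unchanged. With probability at least $1-\varepsilon$, the following all hold:

- $|x_K^0|\le r$, by Step 3.
- $|x_0^j|\le N$ for all $j$, and $|x_k^0|\le N$ for $k\le K$. This follows from Chebyshev's inequality, since their second moments are at most $C/\gamma$.
- $|\rho e_k^1|\le h^{9/8}$ for $K\le k<N$, since these Gaussians have coordinate variance at most $2h^{5/2}$.

We argue deterministically on this event. Put $o_k^j=x_k^j-\rho x_{k-1}^{j+1}$ for $0\le j<N$. Substitution into (10) gives
$$
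\begin{aligned}
o_{k+1}^0&=x_k^0-h\nabla V(z^*+x_k^0)-\rho^2x_{k-1}^0, &\qquad o_{k+1}^j&=\rho\,o_k^{j-1}\quad(1\le j<N),\\
x_{k+1}^N&=\rho^2x_k^N+\rho\,o_k^{N-1}, &\qquad \rho e_k^1&=\rho^{N+2}\big(x^N_{k-N}-x^N_{k-N-1}\big)\quad(k\ge N).
\end{aligned} \tag{18}
$$
As long as $|x^0|\le N$, these equations give $|o^j|\le3N$ and $|x^N|\le3N/(1-\rho^2)$. For $k\ge N$ they therefore give
$$
|\rho e_k^1|\le\frac{6N\rho^N}{1-\rho^2}\le h^{9/8},
$$
where we used $\rho^N\le e^{-1/(2\gamma)}$.

Inside the ball of radius $r$, (11) implies
$$
|x_{k+1}^0|\le(1-\kappa h)|x_k^0|+|\rho e_k^1| .
$$
By induction, $x_k^0$ stays in that ball for all $k\ge K$, and
$$
|x_k^0|\le r(1-\kappa h)^{k-K}+h^{1/8}/\kappa .
$$
For $C_2>2$ and small $\varepsilon$, this is at most $\varepsilon$ whenever $k\ge N$.

Finally, let $L=\limsup|x_k^0|$. Taking upper limits in (18) and in the contraction inequality gives
$$
L\le\frac{6\rho^N}{\kappa h(1-\rho^2)}\,L .
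$$
The prefactor is less than one, so $L=0$. By (18), every $o_k^j$ and $x_k^N$ tends to zero. The identity $x_k^j=o_k^j+\rho x_{k-1}^{j+1}$ then shows that all the other coordinates do as well. ∎
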